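\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\pd}{\mathsf{p}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}

\title{Geodesics on sampled manifolds via Gaussian beams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kumar and Sarovar that a coherent
state, propagated by the square root of a graph Laplacian, locates the
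geodesics of a sampled manifold with an error of the order of its wavelength.
The proof compares the propagated state directly with an explicit Gaussian
beam. It treats the finite sample and the continuum limit together, and it
needs neither Egorov's theorem nor a convergence theorem for propagators. It
also applies on any bounded time interval and requires fewer samples than the
original argument.
\end{abstract}

Short waves travel along rays, so watching a wave is a way of measuring the
medium that carries it. Kumar and Sarovar \cite{KS} turned this observation
into an algorithm for \emph{manifold learning}. From a point cloud they form a
graph Laplacian $L$, the matrix behind eigenmaps and diffusion maps
\cite{BN,CL}. They apply $e^{-it\sqrt L}$ to a wavepacket of wavelength $h$
and return the data point nearest to its mean position. Their main guarantee
\cite[Proposition~2]{KS} is that this point follows a geodesic with error of
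order $h$, with high probability. Its continuum counterpart
\cite[Theorem~2]{KS} is a \emph{quantum-classical correspondence} for graph
Laplacians.

Both results rest on a companion paper of Kumar \cite{Ku}, of more than sixty
pages. There the continuum graph Laplacian is shown to be pseudodifferential,
Egorov's theorem and the FBI transform are used to describe the propagated
state, and the discrete propagator is compared with the continuum one. A
further perturbation argument in \cite{KS} handles states prepared from data.
We know of no other proof.

Here we prove both results from three elementary facts: (i) at wavelength $h$,
the graph Laplacian agrees with a differential operator; (ii) the wave
equation of that operator has an approximate solution which is a polynomial
times a Gaussian; (iii) an approximate solution of positive frequency stays
close to the evolution under $e^{-it\sqrt L}$. The first is Taylor's formula,
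the second is a system of linear ordinary differential equations, and the
third is Duhamel's formula. The Gaussian, or \emph{beam}, is centered on the
geodesic, and every measurement can be read from it.

Section~\ref{sec:dyn} states these facts and the continuum theorem, and
Section~\ref{sec:data} states the theorem for finite samples.
Section~\ref{sec:eg} shows by an example that the error has the right order,
and Section~\ref{sec:disc} discusses earlier work. Complete proofs are in the
Supplementary Information (SI) that follows the references.

\section{Quantum dynamics and Gaussian beams}
\label{sec:dyn}

Let $\M\subset\R^n$ be a smooth compact submanifold without boundary, of
dimension $\nu$, with induced metric $g$, distance $d_g$ and Laplace--Beltrami
operator $\Delta\ge0$. The dataset $V=\{v_1,\dots,v_N\}$ consists of
independent samples from a probability measure $\mu$ with smooth positive
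density $\pd$. Fix $\alpha\ge1$, $\lambda\ge0$ and a time $\tau>0$, and put
\[
  \epsilon=h^{2+\alpha}\le h^3 .
\]
Throughout, $h$ is sufficiently small and $|t|\le\tau$. The positive constants
$C,c$, and those implied by $\OO$ and $\asymp$, never depend on $h$, $t$, $N$
or the sample. We write $\OO(h^\infty)$ for a quantity that is $\OO(h^j)$ for
every $j$.

A \emph{coherent state} at $\zeta_0=(\bx_0,\bp_0)\in T^*\M$, where
$\omega:=|\bp_0|\asymp1$, is a function $\psi$ that equals $e^{i\phi/h}$ on a
ball of fixed radius about $\bx_0$ and zero elsewhere, up to a uniform error
$\OO(h^\infty)$. The phase is bounded in $C^\infty$ on that ball and satisfies
\begin{equation}\label{eq:phase}
  \phi(\bx_0)=0,\qquad d\phi(\bx_0)=\bp_0,\qquad
  \im\phi(\bx)\ge c|\bx-\bx_0|^2 .
\end{equation}
We normalize states only when measuring them. Let $\Phi_t$ be the Hamiltonian
flow of $|\bp|_g$. The base point $\bx_t$ of $\Phi_t(\zeta_0)$ moves along the
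unit-speed geodesic with initial direction $\bp_0$. We identify vectors and
covectors by the metric.

\subsection{The graph Laplacian at wavelength $h$}

Let $k$ be measurable and not almost everywhere zero, with
$0\le k(x)\le Ce^{-cx}$ for $x\ge0$. Put
\[
  k_\epsilon(\bx,\by)=\epsilon^{-\nu/2}k(|\bx-\by|^2/\epsilon),\qquad
  c_j=\int_{\R^\nu}k(|\xi|^2)\,\xi_1^j\,d\xi,\qquad
  \kappa=\frac{2c_0}{c_2\epsilon}.
\]
For a probability measure $\sigma$ on $\M$, define
\begin{equation}\label{eq:L}
  Kf(\bx)=\int k_\epsilon(\bx,\by)f(\by)\,d\sigma(\by),\quad
  \Sigma=K1,\quad
  Tf=\frac{K(\Sigma^{-\lambda}f)}{K(\Sigma^{-\lambda})},\quad
  L=\kappa(I-T).
\end{equation}
For the empirical measure of $V$ this is the graph Laplacian of \cite{KS}, and
for $\sigma=\mu$ it is the continuum limit. The norms $\|\cdot\|_2$ and
$\|\cdot\|_\infty$ and the inner product $\langle\cdot|\cdot\rangle$ are taken
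with respect to $\sigma$. The Markov operator $T$ is self-adjoint for the
weight $\Sigma^{-\lambda}K(\Sigma^{-\lambda})$, so its spectrum lies in
$[-1,1]$. The propagated state is\footnote{We use the sign of the exponent in
the pseudocode of \cite{KS}, and the bandwidth convention of its SI and of
\cite{Ku}. With these choices the packet moves forward at unit speed.}
\[
  \psi_t=e^{-it\sqrt L}\psi .
\]

We need only two properties of $\sigma$. Set
\[
  \theta=\epsilon^{(\nu+6)/4},\qquad
  \delta=h^2\theta/\epsilon=h^2\epsilon^{(\nu+2)/4},
\]
and fix an integer $m\ge(2+\alpha)(\nu+6)/4$, so that $h^m\le\theta\le\delta$.
For each small $\eta$, fix a partition of $\M$ into \emph{$\eta$-cells}, of
$d_g$-diameter at most $\eta$ and $\mu$-measure at least $c\eta^\nu$. The
Voronoi cells of a maximal $\eta/2$-separated set will do. Call $\sigma$
\emph{regular} if
\begin{align}
  \Big|\int k_\epsilon(\bx,\by)\Big(\frac{\by-\bx}{\sqrt\epsilon}\Big)^{\beta}
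     d(\sigma-\mu)(\by)\Big|&\le\theta
  &&\text{for }\bx\in\operatorname{supp}\sigma,\
     \beta\in\mathbb N_0^n,\ |\beta|\le2m, \label{eq:R1}\\
  |\sigma(Q)/\mu(Q)-1|&\le\theta
  &&\text{for every $\sqrt\epsilon$-cell }Q. \label{eq:R2}
\end{align}
The measure $\mu$ is regular, and we will see that the empirical measure is
regular with high probability.

An \emph{$h$-differential operator} has the local form
$\sum_\beta B_\beta\,(hD)^\beta$, where $D=-i\partial$, the order is bounded
and the coefficients are bounded in $C^\infty$. Write
$[f]=\max_{0\le j\le2m}h^j\|f\|_{C^j(\M)}$.

\begin{prop}\label{prop:L}
There is an $h$-differential operator $B$ such that, for every regular
$\sigma$, we have $\Sigma\asymp1$ on $\operatorname{supp}\sigma$ and
\[
  \|h^2Lf-(h^2\Delta+hB)f\|_\infty\le C\delta\,[f]
  \qquad\text{for all }f\in C^\infty(\M).
\]
\end{prop}
\noindent The proof is in SI, Sec.~\ref{si:L}. We never need to know what $B$
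is. It absorbs the density, the normalization $\lambda$ and the higher moments
of the kernel.

\subsection{The beam and the propagated state}

Complete $\dot\bx_t$ to a parallel orthonormal frame
$\dot\bx_t,\mathbf n_2(t),\dots,\mathbf n_\nu(t)$ along the geodesic.
\emph{Fermi coordinates} $s\in\R^\nu$ are given by
$s\mapsto\exp_{\bx_{s_1}}\big(\sum_{j\ge2}s_j\mathbf n_j(s_1)\big)$. By
compactness there is $\rho_1>0$ such that this map is a chart on every ball
$|s-te_1|<2\rho_1$, with bounds independent of the geodesic. The point
$\Phi_t(\zeta_0)$ has coordinates $(te_1,\omega e_1)$. The coordinate fields
are parallel along the axis and the transverse rays are geodesics, so the
Christoffel symbols vanish on the axis. Thus
\begin{equation}\label{eq:fermi}
  g^{ij}(te_1)=\delta^{ij},\qquad \nabla g^{ij}(te_1)=0 .
\end{equation}

A \emph{packet} is a function of $t$ and of a point of $\M$ that has the form
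\begin{equation}\label{eq:packet}
  u_t(s)=e^{i\omega(s_1-t)/h}\,w(t,z),\qquad z=\frac{s-te_1}{\sqrt h},
\end{equation}
in the chart about $te_1$, and is zero outside it. Its \emph{profile} $w$ is
supported in $|z|\le\rho_1/\sqrt h$, and $w$ and each of its derivatives in
$(t,z)$ are $\OO(e^{-c|z|^2})$. Let
\[
  \Box=h^2\partial_t^2+h^2\Delta+hB .
\]

\begin{prop}\label{prop:beam}
For every coherent state $\psi$ there is a packet $u$ such that
$h^{-m}\Box u$ is a packet and $\sup_\M|u_0-\psi|\le Ch^m$. Its profile
satisfies
\begin{equation}\label{eq:profile}
  w=w_0+\OO(\sqrt h),\qquad w_0(t,z)=b_0(t)\,e^{\frac i2Z(t)z\cdot z},
\end{equation}
in every Schwartz seminorm in $z$, where $|b_0|\asymp1$, $|Z|\le C$ and
$\im Z\ge cI$.
\end{prop}
\noindent The proof is in SI, Sec.~\ref{si:beam}. We call $u$ the beam of
$\psi$.

\begin{prop}\label{prop:stab}
If $\sigma$ is regular and $u$ is the beam of $\psi$, then
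\[
  \|\psi_t-u_t\|_2\le Ch^{1+\nu/4},\qquad \|\psi_t-u_t\|_\infty\le Ch .
\]
\end{prop}
\noindent The proof is in SI, Sec.~\ref{si:stab}. In both propositions the
constants depend on $\psi$ only through the bounds in the definition of a
coherent state.

The beam has height $\asymp1$ and $L^2$ norm $\asymp h^{\nu/4}$, so both
errors have relative size $\OO(h)$. Its width is $\sqrt h$, but its leading
profile is even. For this reason expectations are accurate to order $h$.

\begin{theorem}[{cf.\ \cite[Theorem~2]{KS}, \cite{Ku}}]\label{thm:cont}
Let $\sigma=\mu$, let $\psi$ be a coherent state at a fixed
$\zeta_0\in T^*\M\setminus0$, and let $\hat A=\Op_h(a)$ be the semiclassical
quantization of a symbol $a\in S^0$. Then, for $|t|\le\tau$,
\[
  \frac{\langle\psi_t|\hat A\psi_t\rangle}{\langle\psi_t|\psi_t\rangle}
  =a\circ\Phi_t(\zeta_0)+\OO(h).
\]
\end{theorem}
\noindent The proof is in SI, Sec.~\ref{si:cont}. Pseudodifferential operators
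occur here only because the statement mentions them, and they play no part in
the next section.

\section{Data-driven recovery of geodesics}
\label{sec:data}

Now let $\sigma$ be the empirical measure. The algorithm of \cite{KS} prepares
a state and measures its position. Each step can be done in extrinsic
coordinates or by local principal component analysis (LPCA).

LPCA at $\bx$ with radius $r$ diagonalizes the matrix
\begin{equation}\label{eq:cov}
  \frac1N\sum_{|v_\ell-\bx|\le r}(v_\ell-\bx)(v_\ell-\bx)^{\mathsf T}.
\end{equation}
As in \cite{SW}, the terms may be weighted. We allow weights in $[0,1]$ that
are at least $c$ for $|v_\ell-\bx|\le3r/4$. The output is the matrix $P_\bx$
whose rows are $\nu$ leading orthonormal eigenvectors. If $\nu$ is unknown,
keep the eigenvalues larger than $r$ times the largest one. The coordinates
$P_\bx(v_\ell-\bx)$ are used on the \emph{window} $|v_\ell-\bx|\le\rho$. We
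take
\begin{equation}\label{eq:radii}
  0<r\le\rho_0,\qquad \sqrt h\,\log(1/h)\le\rho\le\rho_0,
\end{equation}
where $\rho_0$ is a sufficiently small constant.

\subsection{Initial states}

Choose $\bx_0\in V$. Both preparations sample $e^{i\phi/h}$ on $V$, with
\begin{equation}\label{eq:dataphase}
  \phi(\bx)=p_0\cdot P(\bx-\bx_0)+\tfrac i2|P(\bx-\bx_0)|^2 .
\end{equation}
For the \emph{extrinsic state}, $P=I$ and $p_0=(v'-\bx_0)/|v'-\bx_0|$, where
$v'$ is one of a fixed number $n_{\rm coll}$ of nearest neighbors of $\bx_0$.
The geodesic to be recovered leaves $\bx_0$ toward $v'$. For the \emph{LPCA
state}, $P=P_{\bx_0}$, $p_0$ is any unit vector of $\R^\nu$, and the state is
set to zero outside the window at $\bx_0$. The geodesic to be recovered has
the direction of the tangential part of $P^{\mathsf T}p_0$.

\subsection{Measurements of position}

Put $q_\ell=|\psi_t(v_\ell)|^2/\sum_j|\psi_t(v_j)|^2$. The \emph{extrinsic
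measurement} returns a sample nearest to $\bar v=\sum_\ell q_\ell v_\ell$. The
\emph{LPCA measurement} first finds a sample $v_*$ at which $q_\ell$ is
largest. Among the samples $v$ in the window at $v_*$, it returns one for
which $P_{v_*}(v-v_*)$ is nearest to
\[
  \bar\vartheta=\sum_{|v_\ell-v_*|\le\rho}q_\ell\,P_{v_*}(v_\ell-v_*).
\]
In either case the output is denoted $\breve\bx_t$.

\begin{theorem}[{cf.\ \cite[Proposition~2]{KS}}]\label{thm:main}
There are $h_0,C,c>0$ such that, for $h<h_0$ and all $N$, the following holds
with probability at least
\begin{equation}\label{eq:prob}
  1-CNe^{-cN\epsilon^{\nu+3}}-CNe^{-cNr^\nu}.
\end{equation}
For every extrinsic or LPCA state, for both measurements and for all
$|t|\le\tau$,
\[
  d_g(\breve\bx_t,\bx_t)\le Ch ,
\]
where $\bx_t$ is the unit-speed geodesic to be recovered. The last term of
\eqref{eq:prob} is omitted if LPCA is not used.
\end{theorem}
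\noindent The proof is in SI, Sec.~\ref{si:main}. The restriction of
\eqref{eq:dataphase} to $\M$ already satisfies \eqref{eq:phase}, even when
$P^{\mathsf T}p_0$ is not tangent. Proposition~\ref{prop:stab} is
deterministic, so it applies although the phase depends on the data. Its $L^2$
bound locates the mean, and its uniform bound locates $v_*$.

\subsection{Range of parameters}

If $h\gtrsim N^{-1/\gamma}$ for some
\[
  \gamma>(2+\alpha)(\nu+3),
\]
then $N\epsilon^{\nu+3}$ grows at least as a positive power of $N$, and the
first error term in \eqref{eq:prob} decays faster than every power of $N$.
This includes the whole range in \cite{KS}, where the exponents $\gamma_0$ and
$\gamma_1$ are both at least $(2+\alpha)(5\nu/2+4)+2(\nu+2)$. For a surface
with $\alpha=1$, the exponent $35$ is replaced by any number above $15$.

The statement in \cite{KS} leaves the LPCA radii unspecified. Condition
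\eqref{eq:radii} says that the window contains the packet and lies in a chart.
The second error term in \eqref{eq:prob} tends to zero when
$Nr^\nu/\log N\to\infty$. This allows the single radius
$r=\rho=\sqrt{\delta_{\rm PCA}}$ of the main text of \cite{KS}, the smaller
$r$ of its SI, and even $r\asymp N^{-1/(\nu+2)}$. Preparation and measurement
may use different radii, with the smaller $r$ entering \eqref{eq:prob}.

\section{An illustration: the circle}
\label{sec:eg}

The error bound is printed in \cite{KS} as $d_g<h$. The proof there concludes
with $d_g\lesssim h$, and the later account \cite{KS2} also states $\OO(h)$.
We have proved this second form. The following example shows that the constant
cannot be dropped and that the order $h$ cannot be improved.

Take the unit circle, with angle $\varphi$ and density
$\pd\propto e^{8\sin\varphi}$. Prepare an extrinsic state at angle $\varphi_0$
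and measure it extrinsically at $t=0$. Here
$|\psi|^2=e^{-(2-2\cos(\varphi-\varphi_0))/h}$, and Laplace's method gives
\[
  \frac{\int\sin(\varphi-\varphi_0)|\psi|^2\,d\mu}{\int|\psi|^2\,d\mu}
  =\frac h2(\log\pd)'(\varphi_0)+\OO(h^2)=4h\cos\varphi_0+\OO(h^2).
\]
This is the familiar mean shift \cite{FH}. For a regular sample, replacing
$\mu$ by $\sigma$ changes the ratio by $\OO(h^{3/2})$, as one sees by applying
\eqref{eq:quad} below to $|\psi|^2$ and to
$h^{-1/2}\sin(\varphi-\varphi_0)|\psi|^2$. The component of $\bar v$ along
$\bx_0$ is $1+\OO(h)$, and some sample has an angle within
$\sqrt\epsilon\le h^{3/2}$ of the angle of $\bar v$. Therefore
\[
  d_g(\breve\bx_0,\bx_0)=4h|\cos\varphi_0|+\OO(h^{3/2}).
\]
For small $h$ this exceeds $h$ whenever $|\cos\varphi_0|\ge1/2$, however large
$N$ is.

\section{Discussion and Related Work}
\label{sec:disc}

The algorithm, the scaling $\epsilon=h^{2+\alpha}$ and the two theorems, for
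times below the injectivity radius, are due to Kumar and Sarovar \cite{KS,Ku}.
We also borrow one device from those papers. To pass from an $L^2$ bound to a
uniform bound, they write a function of $T$ as a constant plus $T$ times a
divided difference, and we do the same in \eqref{eq:calc}.

The remaining tools are older. Gaussian beams and their Riccati equation are
classical \cite{BB,Ra}; see \cite{DKLS} for a construction in Fermi
coordinates. Expansions in powers of $\sqrt h$ with polynomial amplitudes
appear in the work of Hagedorn \cite{Ha} and of Combescure and Robert
\cite{CR}. Proposition~\ref{prop:beam} is a version of these constructions,
which we prove in full. Taylor expansion of kernel operators is the basis of
\cite{CL,HAL}. The use of finitely many empirical moments to control all test
functions at once follows Calder \cite[Theorem~5]{Ca}; see also Gin\'e and
Koltchinskii \cite{GK}. For heat flow, Cheng and Wu \cite{CW} have recently
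compared graph and manifold dynamics directly in the uniform norm, using the
smoothing of the heat semigroup. Waves have no such smoothing, and in our
argument the explicit beam supplies the regularity.

What is new is the way these pieces are combined. We estimate the graph
Laplacian only on the beam and its time derivatives, so no regularity of the
true evolution is needed. We remove the square root by the algebraic identity
\eqref{eq:factor}, so no symbol for $\sqrt L$ is needed. We use the prepared
phases as they are, so no perturbation theory for states is needed, and LPCA
has to find the tangent space only up to a fixed angle. We have not tried to
optimize the sampling exponent.

\begin{thebibliography}{99}
\bibitem{KS} A. Kumar and M. Sarovar, Manifold learning via quantum dynamics,
arXiv:2112.11161 (2021).
\bibitem{BN} M. Belkin and P. Niyogi, Laplacian eigenmaps for dimensionality
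reduction and data representation, Neural Comput. \textbf{15}, 1373 (2003).
\bibitem{CL} R. R. Coifman and S. Lafon, Diffusion maps, Appl. Comput. Harmon.
Anal. \textbf{21}, 5 (2006).
\bibitem{Ku} A. Kumar, On a quantum-classical correspondence: from graphs to
manifolds, arXiv:2112.10748 (2021).
\bibitem{SW} A. Singer and H.-T. Wu, Vector diffusion maps and the connection
Laplacian, Comm. Pure Appl. Math. \textbf{65}, 1067 (2012).
\bibitem{KS2} A. Kumar and M. Sarovar, Shining light on data: Geometric data
analysis through quantum dynamics, arXiv:2212.00682 (2022).
\bibitem{FH} K. Fukunaga and L. Hostetler, The estimation of the gradient of a
density function, with applications in pattern recognition, IEEE Trans. Inform.
Theory \textbf{21}, 32 (1975).
\bibitem{BB} V. M. Babi\v c and V. S. Buldyrev, \emph{Short-Wavelength
Diffraction Theory} (Springer, 1991).
\bibitem{Ra} J. Ralston, Gaussian beams and the propagation of singularities,
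in \emph{Studies in Partial Differential Equations}, MAA Stud. Math.
\textbf{23}, 206 (1982).
\bibitem{DKLS} D. Dos Santos Ferreira, Y. Kurylev, M. Lassas and M. Salo, The
Calder\'on problem in transversally anisotropic geometries, arXiv:1305.1273
(2013).
\bibitem{Ha} G. A. Hagedorn, Semiclassical quantum mechanics III, Ann. Physics
\textbf{135}, 58 (1981).
\bibitem{CR} M. Combescure and D. Robert, Semiclassical spreading of quantum
wave packets and applications near unstable fixed points of the classical flow,
Asymptot. Anal. \textbf{14}, 377 (1997).
\bibitem{HAL} M. Hein, J.-Y. Audibert and U. von Luxburg, Graph Laplacians and
their convergence on random neighborhood graphs, J. Mach. Learn. Res.
\textbf{8}, 1325 (2007).
\bibitem{Ca} J. Calder, The game theoretic $p$-Laplacian and semi-supervised
learning with few labels, arXiv:1711.10144 (2017).
\bibitem{GK} E. Gin\'e and V. Koltchinskii, Empirical graph Laplacian
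approximation of Laplace--Beltrami operators: Large sample results,
arXiv:math/0612777 (2006).
\bibitem{CW} X. Cheng and N. Wu, Learning manifold diffusion semigroups from
graph transition matrices, arXiv:2605.25383 (2026).
\bibitem{Zw} M. Zworski, \emph{Semiclassical Analysis} (American Mathematical
Society, 2012).
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration
Inequalities} (Oxford University Press, 2013).
\end{thebibliography}

\clearpage
\setcounter{section}{0}
\begin{center}{\Large\bf Supplementary Information}\end{center}

\section{Notation}

\begin{center}
\begin{tabular}{|l|l|}
\hline
$h$, $\epsilon=h^{2+\alpha}$ & Wavelength and squared kernel bandwidth.\\ \hline
$\theta=\epsilon^{(\nu+6)/4}$ & Sampling tolerance.\\ \hline
$\delta=h^2\epsilon^{(\nu+2)/4}$ & Resulting error in $h^2L$.\\ \hline
$m$ & Order of the expansions, with $h^m\le\theta\le\delta$.\\ \hline
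$\mu$, $\sigma$ & Sampling law, and the measure that defines $L$ and the
norms.\\ \hline
$[f]$ & The largest of $h^j\|f\|_{C^j}$ for $0\le j\le2m$.\\ \hline
$\omega=|\bp_0|$ & Size of the initial momentum.\\ \hline
$s$, $z=(s-te_1)/\sqrt h$ & Fermi coordinates, and rescaled moving
coordinates.\\ \hline
$\psi_t$, $u_t$, $w$ & Propagated state, beam, and profile of the beam.\\ \hline
$r$, $\rho$ & Radii of the LPCA fit and of its window.\\ \hline
\end{tabular}
\end{center}

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:L}}
\label{si:L}

\emph{Expansion of the kernel.} For small $v\in T_\bx\M$ write
$\exp_\bx v-\bx=Av$, where $A=\int_0^1d\exp_\bx(xv)\,dx$ maps $T_\bx\M$ to
$\R^n$. As in the Morse lemma, put $\xi=(A^{\mathsf T}A)^{1/2}v$. The map
$v\mapsto\xi$ has derivative $I$ at $0$. It therefore gives coordinates on a
ball of fixed radius about $\bx$, depending smoothly on $\bx$, in which
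$|\by-\bx|=|\xi|$ exactly. Let $f_\bx(\xi)$ be $f$ times the volume density in
these coordinates. Up to an exponentially small tail,
\[
  \int_\M k_\epsilon(\bx,\by)f(\by)\,d\by
  \quad\text{equals}\quad
  \int_{|\xi|\le c/\sqrt\epsilon}k(|\xi|^2)\,f_\bx(\sqrt\epsilon\,\xi)\,d\xi .
\]
Replace $f_\bx$ by its Taylor polynomial of degree $2m-1$ and integrate that
polynomial over all $\xi$. The odd terms vanish. Since
$\epsilon^m\|f\|_{C^{2m}}\le h^m[f]\le\theta[f]$, we obtain
\begin{equation}\label{eq:G}
  \int_\M k_\epsilon(\bx,\by)f(\by)\,d\by=\G f(\bx)+\OO(\theta[f]),\qquad
  \G=\sum_{j<m}\epsilon^jG_j .
\end{equation}
Here $G_j$ is a smooth differential operator of order at most $2j$,
independent of $\epsilon$. Moreover $G_0=c_0$, and $G_1+\frac{c_2}2\Delta$ has
order at most one.

\emph{Passage to $\sigma$.} Extend $f$ to $\R^n$ with comparable $C^j$ norms,
by composing with the nearest-point projection and cutting off. Fix
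$\bx\in\operatorname{supp}\sigma$ and now let $\xi=(\by-\bx)/\sqrt\epsilon$.
By Taylor's formula, $f(\by)$ is a polynomial in $\xi$ of degree below $2m$
with coefficients $\OO([f])$, plus a remainder $\OO(\theta[f]\,|\xi|^{2m})$.
Condition \eqref{eq:R1} applies to this polynomial. It also shows that
$\int k_\epsilon|\xi|^{2m}\,d\sigma\le C$. Hence $\sigma$ may be replaced by
$\mu$ at a cost $\OO(\theta[f])$, and \eqref{eq:G} gives
\[
  Kf=\G(\pd f)+\OO(\theta[f])\qquad\text{on }\operatorname{supp}\sigma .
\]

\emph{Normalization.} Taking $f=1$ gives $\Sigma=\G\pd+\OO(\theta)\asymp1$.
The function $\pd_\lambda=\pd\,(\G\pd)^{-\lambda}$ is bounded below and
bounded in $C^\infty$. Replacing $\Sigma^{-\lambda}$ by $(\G\pd)^{-\lambda}$
under the integral, we find
$K(\Sigma^{-\lambda}f)=\G(\pd_\lambda f)+\OO(\theta[f])$. Thus
$Tf=\G(\pd_\lambda f)/\G\pd_\lambda+\OO(\theta[f])$, and
\[
  h^2Lf=\frac{2c_0}{c_2}\sum_{j=1}^{m-1}h^2\epsilon^{j-1}\,
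  \frac{f\,G_j\pd_\lambda-G_j(\pd_\lambda f)}{\G\pd_\lambda}+\OO(\delta[f]).
\]
Since $\G\pd_\lambda=c_0\pd_\lambda+\OO(\epsilon)$ in $C^\infty$, the term
$j=1$ is $h^2\Delta$ plus $h$ times an $h$-differential operator. For $j\ge2$
we have $h^2\epsilon^{j-1}\le h^{3j-1}\le h\cdot h^{2j}$, so each remaining
term is also $h$ times an $h$-differential operator. \qed

\subsection{Proof of Proposition \ref{prop:beam}}
\label{si:beam}

\emph{The equation for the profile.} Under \eqref{eq:packet}, derivatives act
on $w$ by
\begin{equation}\label{eq:subst}
  hD_s\ \mapsto\ \omega e_1+\sqrt h\,D_z,\qquad
  ih\partial_t\ \mapsto\ \omega+\sqrt h\,D_{z_1}-hD_t .
\end{equation}
Write
$h^2\Delta+hB=\sum g^{ij}(s)\,hD_i\,hD_j+h\sum B_\beta(s)(hD)^\beta$, placing
the first-order part of $\Delta$ in the second sum. Replace each coefficient
by its Taylor polynomial of degree $2m$ at $te_1$. Since $s-te_1=\sqrt h\,z$,
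this changes $\Box u$ by $h^m$ times a packet, for any packet $u$. Now
substitute \eqref{eq:subst} and use \eqref{eq:fermi}. The terms
$\pm(\omega+\sqrt hD_{z_1})^2$ cancel, and the operator becomes
$h(S_0+\sqrt h\,S_1)$, where
\[
  S_0=2\omega D_t+JD_z\cdot D_z+\omega^2H(t)z\cdot z+B^\circ(t).
\]
Here $J=\operatorname{diag}(0,1,\dots,1)$, the matrix
$H(t)=\frac12\nabla^2g^{11}(te_1)$ is real and symmetric, and
$B^\circ(t)=\sum B_\beta(te_1)(\omega e_1)^\beta$. The remainder $S_1$ is a
differential operator in $(t,z)$ with polynomial coefficients. In this proof,
\emph{polynomial} means a polynomial in $z$ of bounded degree whose
coefficients are bounded in $C^\infty([-\tau,\tau])$, uniformly in $h$.

\emph{The Gaussian.} Let $Z_0$ be the Hessian of $\phi$ at $s=0$. By
\eqref{eq:phase}, $\im Z_0\ge cI$. Solve the linear system
\[
  \dot Y=\omega^{-1}JW,\qquad \dot W=-\omega HY,\qquad Y(0)=I,\quad W(0)=Z_0 .
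\]
Differentiation shows that $Y^{\mathsf T}W-W^{\mathsf T}Y$ and $Y^*W-W^*Y$ are
constant. They therefore equal $0$ and $2i\im Z_0$. The second identity gives
$|Yv|\,|Wv|\ge c|v|^2$ for $v\in\mathbb C^\nu$, so $Y^{-1}$ exists and is
bounded. It follows that $Z=WY^{-1}$ is symmetric and bounded in $C^\infty$,
and that
\[
  \im Z=(Y^{-1})^*(\im Z_0)Y^{-1}\ge cI,\qquad
  \omega\dot Z+ZJZ+\omega^2H=0 .
\]
Put $\Gamma=e^{\frac i2Zz\cdot z}$. The last equation cancels the quadratic
terms in $S_0(b\Gamma)$, leaving
\[
  S_0(b\Gamma)=\Gamma\,\big(2\omega D_t+JD_z\cdot D_z+2JZz\cdot D_z
     -i\operatorname{tr}(JZ)+B^\circ\big)b .
\]
No term on the right raises the degree in $z$. So, for a polynomial $b'$, the
equation $S_0(b\Gamma)=b'\Gamma$ is a finite linear system of ordinary
differential equations. It has a polynomial solution $b$ for every polynomial
initial value.

\emph{The initial value.} For $|z|\le\log(1/h)$, Taylor's formula gives
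\[
  \phi(\sqrt h\,z)/h=\omega z_1/\sqrt h+\tfrac12Z_0z\cdot z
     +\sqrt h\,\tilde b(z)+\OO(h^m)
\]
with $\tilde b$ a polynomial. Truncating the series of
$e^{i\sqrt h\,\tilde b}$ at degree $2m+1$, we find a polynomial $b_1$ such
that
\[
  \psi=e^{i\omega s_1/h}(1+\sqrt h\,b_1)\,\Gamma(0,z)+\OO(h^m)
\]
on this ball. Outside it, $\psi$ and $(1+\sqrt h\,b_1)\Gamma$ are both
$\OO(h^\infty)$.

\emph{Iteration.} Solve successively
\[
  S_0w_0=0,\qquad S_0w_j=-S_1w_{j-1}\quad(1\le j\le2m),
\]
with initial values $\Gamma,\ b_1\Gamma,\ 0,\dots,0$. Each $w_j$ is a
polynomial times $\Gamma$. In particular $w_0=b_0(t)\Gamma$, where $b_0$
solves a scalar linear equation with $b_0(0)=1$, so $|b_0|\asymp1$. The sum
telescopes:
\[
  (S_0+\sqrt h\,S_1)\sum_{j=0}^{2m}h^{j/2}w_j=h^{m+1/2}S_1w_{2m}.
\]
Take $w=\chi(\sqrt h\,z)\sum_jh^{j/2}w_j$, where $\chi$ is a smooth cutoff
supported in the ball of radius $\rho_1$ and equal to one near $0$. The cutoff
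acts only where $|z|\ge c/\sqrt h$, so it introduces terms that are
$\OO(h^\infty e^{-c|z|^2})$ with all their derivatives. The packet with this
profile has the stated properties. \qed

\subsection{Proof of Proposition \ref{prop:stab}}
\label{si:stab}

Let $E=ih\partial_t-\omega$. By \eqref{eq:subst}, $h^{-1/2}E$ maps packets to
packets. Every packet has $[\,\cdot\,]\le C$ at each time. Consider the
defects of the beam in the first-order and second-order equations,
\[
  f_1=(ih\partial_t-h\sqrt L)u,\qquad f_2=(h^2\partial_t^2+h^2L)u .
\]
The operator $E$ commutes with $\Box$ and with all functions of $L$. Applying
Proposition~\ref{prop:L} to $E^ju$, and then Proposition~\ref{prop:beam},
gives $E^jf_2=E^j\Box u+\OO(\delta)=\OO(\delta)$. Also $E^ju=\OO(h^{j/2})$.
Thus
\begin{equation}\label{eq:small}
  \psi-u_0,\qquad E^jf_2\ \ (0\le j<2m),\qquad E^{2m}u,\qquad E^{2m+1}u
\end{equation}
are all $\OO(\delta)$ in $\|\cdot\|_\infty$.

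Now $-f_2=(ih\partial_t+h\sqrt L)f_1=(E+\omega+h\sqrt L)f_1$. With
$R=(\omega+h\sqrt L)^{-1}$, this reads $f_1=-Rf_2-REf_1$. Iterating,
\begin{equation}\label{eq:factor}
  f_1=\sum_{j<2m}(-R)^{j+1}E^jf_2+R^{2m}E^{2m}f_1 .
\end{equation}
In the last term substitute $Rf_1=REu+(2\omega R-I)u$, which follows from the
definition of $f_1$. Then $f_1$ is a sum of polynomials in $R$ applied to the
functions \eqref{eq:small}. By Duhamel's formula,
\[
  \psi_t-u_t=e^{-it\sqrt L}(\psi-u_0)
     +\frac ih\int_0^te^{-i(t-t')\sqrt L}f_1(t')\,dt' .
\]
So $\psi_t-u_t$ is a finite sum of terms $F(\sqrt L)f$ and of their integrals
over $[0,t]$. In each term $\|f\|_\infty\le C\delta/h$, and
$F(x)=e^{-it''x}(\omega+hx)^{-j}$ with $|t''|\le\tau$ and $0\le j\le2m$. These
functions $F$ are uniformly bounded and uniformly Lipschitz on $[0,\infty)$.

Since $\Sigma\asymp1$, the weight for which $T$ is self-adjoint is $\asymp1$.
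The spectral theorem gives $\|F(\sqrt L)f\|_2\le C\|f\|_2$, and therefore
\[
  \|\psi_t-u_t\|_2\le C\delta/h=Ch\,\epsilon^{(\nu+2)/4}\le Ch^{1+\nu/4}.
\]
For the uniform bound, use $|\sqrt{1-x}-1|\le|x|$ on $[-1,1]$ to write
\begin{equation}\label{eq:calc}
  F\big(\sqrt{\kappa(1-x)}\big)=F(\sqrt\kappa)+x\tilde F(x),\qquad
  |\tilde F|\le C\epsilon^{-1/2}.
\end{equation}
The kernel of the Markov operator $T$ is at most $C\epsilon^{-\nu/2}$, so
$|Tf|^2\le T|f|^2\le C\epsilon^{-\nu/2}\|f\|_2^2$ for every $f$. Hence
\[
  \|F(\sqrt L)f\|_\infty\le C\|f\|_\infty+C\epsilon^{-\nu/4}\|\tilde F(T)f\|_2
  \le C\epsilon^{-(\nu+2)/4}\|f\|_\infty ,
\]
and $\|\psi_t-u_t\|_\infty\le C\epsilon^{-(\nu+2)/4}\delta/h=Ch$. \qed

\subsection{Proof of Theorem \ref{thm:cont}}
\label{si:cont}

A symbol $a\in S^0$ satisfies
$|\partial_\bx^{\beta'}\partial_\bp^\beta a|\le
C_{\beta\beta'}(1+|\bp|)^{-|\beta|}$ in charts, uniformly in $h$. We use two
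basic properties of its quantization \cite[Chapter~14]{Zw}. First, $\hat A$ is
bounded on $L^2$ uniformly in $h$. Second, between smooth cutoffs supported in
a chart, $\hat A$ agrees with the Euclidean operator $a(s,hD)$ up to $\OO(h)$
in operator norm. Finitely many Fermi charts suffice for $|t|\le\tau$.

The operator $a(s,hD)$ replaces the profile $w$ by
\[
  (2\pi)^{-\nu}\int e^{iz\cdot\xi}\,
    a(te_1+\sqrt h\,z,\ \omega e_1+\sqrt h\,\xi)\,\hat w(\xi)\,d\xi
  =a_tw+\sqrt h\,a'_tw+\OO\big(h(1+|z|^2)\big).
\]
Here $a_t=a\circ\Phi_t(\zeta_0)$ and
$a'_t=\partial_sa\cdot z+\partial_\bp a\cdot D_z$, with the derivatives taken
at $\Phi_t(\zeta_0)$. Pair this with $w$. In the variable $z$, the measure
$\mu$ has density $h^{\nu/2}\big(\pd(\bx_t)+\OO(\sqrt h|z|)\big)$. By
\eqref{eq:profile}, $\|u_t\|_2^2\asymp h^{\nu/2}$ and
\[
  h^{-\nu/2}\langle u_t|(\hat A-a_t)u_t\rangle
  =\sqrt h\,\pd(\bx_t)\int\overline{w_0}\;a'_tw_0\,dz+\OO(h).
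\]
The integral vanishes, because $w_0$ is even and $a'_tw_0$ is odd. By
Proposition~\ref{prop:stab}, $\|\psi_t-u_t\|_2\le Ch\|u_t\|_2$. Replacing
$u_t$ by $\psi_t$ therefore changes the normalized expectation by $\OO(h)$.
\qed

\medskip
For multiplication by a fixed $f\in C^\infty(\M)$, this calculation is just
Taylor's formula for $f$. It gives
\begin{equation}\label{eq:mean}
  \int|u_t|^2\,d\mu\asymp h^{\nu/2},\qquad
  \int\big(f-f(\bx_t)\big)|u_t|^2\,d\mu=\OO(h^{1+\nu/2}),
\end{equation}
uniformly over coherent states with common bounds.

\subsection{Proof of Theorem \ref{thm:main}}
\label{si:main}

We may assume $N\epsilon^{\nu+3}\ge1$, and $Nr^\nu\ge1$ if LPCA is used, since
otherwise \eqref{eq:prob} is negative for large $C$. Bernstein's inequality
\cite[Chapter~2]{BLM} states that the mean of $N$ independent copies of a real
variable $X$ with $|X|\le A$ differs from $\mathbb EX$ by more than $x$ with
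probability at most $2\exp\big(-Nx^2/(2\,\mathbb EX^2+4Ax/3)\big)$. If
$\mathbb E|X|\le C$ and $x\le1$, this is at most
\begin{equation}\label{eq:bern}
  2\exp(-cNx^2/A).
\end{equation}
Two lemmas collect what we need from the sample.

\begin{lemma}\label{lem:sample}
The empirical measure $\sigma$ is regular with probability at least
$1-CNe^{-cN\epsilon^{\nu+3}}$. In that case every $\sqrt\epsilon$-cell
contains more than $n_{\rm coll}$ samples, and for every $\bx\in\M$,
\begin{equation}\label{eq:quad}
  |F(\by)|+\sqrt h\,|\nabla F(\by)|\le Ce^{-c|\by-\bx|^2/h}\ \text{ on }\M
  \quad\Longrightarrow\quad
  \int F\,d(\sigma-\mu)=\OO(h^{1+\nu/2}).
\end{equation}
\end{lemma}

\begin{proof}
The integrands in \eqref{eq:R1}, and the functions $1_Q/\mu(Q)$ in
\eqref{eq:R2}, are bounded by $C\epsilon^{-\nu/2}$ and have $L^1(\mu)$ norm at
most $C$. Apply \eqref{eq:bern} with $x=\theta/2$, noting that
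$\epsilon^{\nu/2}\theta^2=\epsilon^{\nu+3}$. In \eqref{eq:R1} we condition on
the sample $\bx$ and average over the other $N-1$ samples. Restoring $\bx$
changes the average by at most
$C/(N\epsilon^{\nu/2})\le C\theta^2\le\theta/2$. There are at most $CN$
conditions, so a union bound proves the first claim.

By \eqref{eq:R2}, a cell $Q$ contains at least
$cN\epsilon^{\nu/2}\ge c\theta^{-2}>n_{\rm coll}$ samples. Its diameter is at
most $h^{3/2}$, and $\theta\le h$, so
\[
  \Big|\int_QF\,d(\sigma-\mu)\Big|
  \le\mu(Q)\Big(3\operatorname*{osc}_QF+\theta\sup_Q|F|\Big)
  \le Ch\int_Qe^{-c'|\by-\bx|^2/h}\,d\mu(\by).
\]
Summing over the cells gives \eqref{eq:quad}.
\end{proof}

\begin{lemma}\label{lem:pca}
With probability at least $1-CNe^{-cNr^\nu}$, the following holds at every
$\bx\in\M$. LPCA selects the dimension $\nu$, we have $|P_\bx v|\ge|v|/2$ for
$v\in T_\bx\M$, and
\begin{equation}\label{eq:bilip}
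  |P_\bx(\by-\by')|\ge\tfrac14|\by-\by'|
  \qquad\text{for }\by,\by'\in\M\text{ within }\rho_0\text{ of }\bx .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:bern}, with the stated probability every $r/10$-cell satisfies
$|\sigma(Q)/\mu(Q)-1|\le1/2$. Let $\Lambda_1\ge\dots\ge\Lambda_n$ be the
eigenvalues of \eqref{eq:cov}. The sum $\sum_{j>\nu}\Lambda_j$ is the least
weighted mean square distance to a $\nu$-plane through $\bx$, and the plane of
the leading eigenvectors attains it. The ball of radius $r$ has
$\sigma$-measure at most $Cr^\nu$ and lies within $Cr^2$ of the tangent plane.
Hence $\Lambda_1\le Cr^{\nu+2}$ and $\sum_{j>\nu}\Lambda_j\le Cr^{\nu+4}$.

Let $v$ be a unit tangent vector. The cell containing $\exp_\bx(rv/2)$ has
$\sigma$-measure at least $cr^\nu$ and lies within $r/8$ of $\bx+rv/2$. So the
quadratic form \eqref{eq:cov} is at least $cr^{\nu+2}$ at every such $v$,
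which gives $\Lambda_\nu\ge cr^{\nu+2}$. For small $\rho_0$, exactly $\nu$
eigenvalues therefore exceed $r\Lambda_1$. By the bound on
$\sum_{j>\nu}\Lambda_j$, some sample in this same cell is within $Cr^2$ of the
leading plane. Thus $v$ is within $1/4+Cr\le1/2$ of the row space of $P_\bx$,
and $|P_\bx v|\ge1/2$. Finally, the chord $\by-\by'$ makes an angle
$\OO(\rho_0)$ with $T_\bx\M$, which gives \eqref{eq:bilip}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume the event of Lemma~\ref{lem:sample}, and that of Lemma~\ref{lem:pca} if
LPCA is used. The rest of the argument is deterministic. Euclidean and
intrinsic distances are comparable for nearby points, so it suffices to show
that $|\breve\bx_t-\bx_t|\le Ch$.

\emph{The states.} On $\M$, the phase \eqref{eq:dataphase} is bounded in
$C^\infty$ and vanishes at $\bx_0$. Its differential $\bp_0$ there is the
tangential part of $P^{\mathsf T}p_0$. For the LPCA state,
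Lemma~\ref{lem:pca} shows that the singular values of
$P:T_{\bx_0}\M\to\R^\nu$ lie in $[1/2,1]$. So $1/2\le|\bp_0|\le1$, and
\eqref{eq:bilip} gives \eqref{eq:phase} on the ball of radius $\rho_0$. By
\eqref{eq:radii}, truncation to the window costs $\OO(h^\infty)$. For the
extrinsic state, \eqref{eq:phase} is immediate. Since
$d_g(v',\bx_0)\le\sqrt\epsilon$, the vector $\bp_0$ is within $C\sqrt\epsilon$
of the unit tangent vector pointing to $v'$. The geodesics with these two
directions stay within $C\sqrt\epsilon\le Ch$ of each other, so we may take
$\bx_t$ to be the one with direction $\bp_0$.

All the prepared states are thus coherent states with common bounds, and
Proposition~\ref{prop:stab} applies. Fix a sample $v^\circ$ within
$\sqrt\epsilon$ of $\bx_t$.

\emph{The extrinsic measurement.} By \eqref{eq:quad}, the estimates
\eqref{eq:mean} hold with $\sigma$ in place of $\mu$. By
Proposition~\ref{prop:stab}, they then hold with $\psi_t$ in place of $u_t$.
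Hence $\|\psi_t\|_2^2\asymp h^{\nu/2}$, and
\[
  \sum_\ell q_\ell f(v_\ell)=f(\bx_t)+\OO(h)
\]
for each fixed smooth $f$. The coordinate functions give
$\bar v=\bx_t+\OO(h)$. Therefore
$|\breve\bx_t-\bar v|\le|v^\circ-\bar v|\le Ch$, which proves this case.

\emph{The LPCA measurement.} By \eqref{eq:profile}, $|u_t(v^\circ)|\ge c$. The
uniform bound in Proposition~\ref{prop:stab} and the choice of $v_*$ give
$|u_t(v_*)|\ge c-Ch$. Since $|u_t(\by)|\le Ce^{-c|\by-\bx_t|^2/h}$, it follows
that $|v_*-\bx_t|\le C\sqrt h\le\rho/2$. So the window at $v_*$ contains
$v^\circ$, and $u_t=\OO(h^\infty)$ outside the window. The $q_\ell$ outside it
sum to at most
\[
  Ch^{-\nu/2}\|\psi_t-u_t\|_2^2+\OO(h^\infty)=\OO(h^2).
\]
Consequently
\[
  \bar\vartheta=P_{v_*}(\bar v-v_*)+\OO(h^2)=P_{v_*}(\bx_t-v_*)+\OO(h).
\]
Comparison with the candidate $v^\circ$ shows that
$|P_{v_*}(\breve\bx_t-\bx_t)|\le Ch$, and \eqref{eq:bilip} gives
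$|\breve\bx_t-\bx_t|\le Ch$.
\end{proof}

\end{document}
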